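# Sharp Horizon Dependence of Reward-Free Exploration for Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider reward-free exploration in time-homogeneous linear mixture Markov decision processes (MDPs) with dimension $d$, horizon $H$, parameter norm at most $B$, and total reward at most $1$. The best known guarantee, due to Zhang, Zhang and Gu (2023), is $d^2\varepsilon^{-2}$ episodes times three logarithmic factors, each of which grows with $H$. We give an algorithm that finds $\varepsilon$-optimal policies for all reward functions, with probability $1-\delta$, after

$$O\left(\frac{d^2+d\log(1/\delta)}{\varepsilon^2}+\frac{d^2\log(H\min\{B,d\})}{\varepsilon}\right)$$

episodes. The leading term does not depend on $H$. The algorithm regresses on variance-penalized test functions and forgets old data at a rate proportional to the information it gains. We also prove the lower bound

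$$\Omega\left(\frac{d^2+d\log(1/\delta)}{\varepsilon^2}+\frac{d^2\log H}{\varepsilon}\right),$$

which holds with three states and a known reward. Thus the horizon cannot be removed entirely, in contrast to tabular MDPs. The two bounds determine the minimax sample complexity up to a constant factor whenever $B$ or $d$ is at most polynomial in $H$.

## 1 Introduction

In reward-free reinforcement learning (RL), an agent first explores an unknown environment without seeing rewards. It is then given a reward function and must produce a good policy with no further interaction (Jin et al., 2020). When the total reward of an episode is normalized to $[0,1]$, any dependence of the sample complexity on the horizon $H$ reflects the difficulty of long episodes rather than the scale of the return (Jiang and Agarwal, 2018).

For linear mixture MDPs, J. Zhang et al. (2023) showed that their algorithm HF-UCRL-RFE++ needs $\tilde O(d^2\varepsilon^{-2})$ episodes, and that $\Omega(d^2\varepsilon^{-2})$ episodes are necessary. Written out, their upper bound is at least of order

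$$\frac{d^2}{\varepsilon^2}\,\log^2\!\Big(\frac{dH}{\varepsilon\delta}\Big)\log\!\Big(\frac{HB}{\varepsilon}\Big).\tag{1}$$

Their lower bound does not involve $H$, so the effect of the horizon is left undetermined. In tabular MDPs, the dependence on $H$ can be eliminated completely (Li et al., 2021; Z. Zhang et al., 2022; R. Zhou et al., 2026). This leads us to ask:

> *How many episodes does a long horizon cost in linear mixture MDPs?*

We show that the cost is an additive term of order $d^2\varepsilon^{-1}\log H$. Our contributions are the following.

- We give an algorithm whose leading term is $(d^2+d\log(1/\delta))\varepsilon^{-2}$. This removes all three logarithms multiplying $d^2\varepsilon^{-2}$ in (1). The learned model predicts the law of the whole trajectory, under every policy, to accuracy $\varepsilon$ in total variation.
- We prove that every algorithm needs $\Omega(d^2\varepsilon^{-1}\log H)$ episodes. No bound depending only on $d,B,\varepsilon,\delta$ is therefore possible. With the other terms of our lower bound, this shows that the algorithm is optimal up to a constant factor when $\log\min\{B,d\}=O(\log H+1/\varepsilon)$.
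- For rewards in $[0,1]$ at each step, we obtain the rate $\Theta(H^2(d^2+d\log(1/\delta))\varepsilon^{-2})$ for small $\varepsilon$, provided that $\log\min\{B,d\}\le H$.

**Notation.** For $M\succ0$, let $\|x\|_M=\sqrt{x^\top Mx}$. The Euclidean norm is $\|x\|$, and $\mathbf e_i$ is a standard basis vector. For distributions on a countable set, put $D^2(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2$ and $\mathrm{TV}(p,q)=\frac12\sum|p-q|$. Then $\mathrm{TV}\le\sqrt{2D^2}$. The symbols $O,\Omega,\Theta$ hide only absolute constants, while $\tilde O$ also hides logarithms.

## 2 Related Work

**RL with Linear Function Approximation.** Value-targeted regression (Ayoub et al., 2020) is the standard estimator for linear mixture MDPs. D. Zhou et al. (2021) weighted the samples by variance, and D. Zhou and Gu (2022) also weighted them by uncertainty. Our weights follow this line, and our update is a form of online Newton step (Hazan et al., 2007). Discounting old data is a familiar way to track a drifting parameter (Russac et al., 2019; Lee and Oh, 2026). Here the parameter is fixed, and discounting keeps the confidence radius from growing.

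**Reward-free RL.** Near-optimal tabular bounds appear in Z. Zhang et al. (2020) and Ridel and Cohen (2026). For linear mixture MDPs, W. Zhang et al. (2021) regress on the function whose feature is most uncertain. X. Chen et al. (2022) explore by maximizing a truncated sum of uncertainties and then plan in the estimated model. We use both ideas. J. Zhang et al. (2023) added high-order moment estimation to obtain (1), which is the best previous bound we know for this problem. J. Zhang et al. (2024) later treated general function approximation.

*Table 1: Reward-free sample complexity for time-homogeneous linear mixture MDPs with total reward at most $1$ and constant $B$.*

| Result | Type | Episodes |
|---|---|---|
| J. Zhang et al. (2023) | Upper | $d^2\varepsilon^{-2}\log^2(dH/(\varepsilon\delta))\log(H/\varepsilon)$ |
| J. Zhang et al. (2023) | Lower | $d^2\varepsilon^{-2}$ |
| **Theorem 5.1** | Upper | $(d^2+d\log(1/\delta))\varepsilon^{-2}+d^2\varepsilon^{-1}\log H$ |
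| **Theorem 5.4** | Lower | $(d^2+d\log(1/\delta))\varepsilon^{-2}+d^2\varepsilon^{-1}\log H$ |

**Horizon-free RL.** In tabular MDPs, R. Wang et al. (2020) reduced the dependence on $H$ to a polylogarithm, and Li et al. (2021) removed it. Z. Zhang et al. (2022) did so with polynomial dependence on the numbers $S$ and $A$ of states and actions. R. Zhou et al. (2026) obtained regret $\tilde O(\sqrt{SAK}+S^8A^3)$ over $K$ episodes, with no $\log H$. Y. Chen (2026) showed that $O(\sqrt{SAK})$ is not attainable.

With function approximation, the bounds called horizon-free retain $\log H$ (Z. Zhang et al., 2021; D. Zhou and Gu, 2022; Zhao et al., 2023; Z. Wang et al., 2025). Ji et al. (2024) proved horizon-dependent lower bounds using adversarial rewards and large state spaces. Our lower bound uses one fixed reward and three states.

## 3 Preliminaries

The state space $\mathcal S$ is countable and the action space $\mathcal A$ is finite. No bound depends on their sizes. Each episode starts at a fixed state $s_1$ and produces a trajectory $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. We write $z=(s,a)$ and $[Pg](z)=\sum_{s'}P(s'|z)g(s')$. Policies may be randomized and may depend on the history of the episode.

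**Definition 3.1 (Linear mixture MDP).** A feature map $\phi(s'|z)\in\mathbb R^d$ and a number $B$ are known. The transition kernel is $P_{\theta^*}$, where $P_\theta(s'|z)=\langle\phi(s'|z),\theta\rangle$ and $\|\theta^*\|\le B$. The vectors $\phi_g(z)=\sum_{s'}\phi(s'|z)g(s')$ satisfy $\|\phi_g(z)\|\le1$ for all $g:\mathcal S\to[0,1]$.

This normalization implies that $B\ge1$ and that $\phi(\cdot|z)$ is absolutely summable. Let $\Theta$ be the compact convex set of all $\theta$ with $\|\theta\|\le B$ for which $P_\theta$ is a transition kernel. We write $\mathbb P^\pi_\theta$ and $\mathbb E^\pi_\theta$ for the trajectory law and its expectation.

**Assumption 3.2 (Bounded total reward).** Rewards $r=\{r_h\}_{h=1}^H$ are nonnegative, and $\sum_hr_h(s_h,a_h)\le1$ on every trajectory.

A policy is *$\varepsilon$-optimal* for $r$ if its value $\mathbb E^\pi_{\theta^*}\sum_hr_h(s_h,a_h)$ is within $\varepsilon$ of the best value.

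**Reward-free RL.** An algorithm explores for $K$ episodes, receives $r$, and returns a policy. It *$(\varepsilon,\delta)$-learns* if, for every $\theta^*\in\Theta$ and every $r$, this policy is $\varepsilon$-optimal with probability at least $1-\delta$. The minimax sample complexity $K^*$ is the least $K$ for which such an algorithm exists for all $\mathcal S,\mathcal A,\phi$ with the given $d,B,H$.

We will also apply our subroutine to a stopped MDP, so we need a slightly broader class of models.

**Definition 3.3 (Affine family).** An affine family consists of a compact convex set $\Theta\subset\mathbb R^d$, kernels $\{P_\theta\}_{\theta\in\Theta}$, and absolutely summable features such that

$$P_\theta(s'|z)-P_{\theta'}(s'|z)=\langle\phi(s'|z),\theta-\theta'\rangle.$$

A pair $(\theta,M)$ with $\theta\in\Theta$ and $M\succ0$ is *valid* if $\|\theta-\theta^*\|_M\le1$.

## 4 Algorithms

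Algorithm 1 repeatedly calls one subroutine, REFINE (Algorithm 2), which turns a valid pair into a valid pair with smaller uncertainty. Only the first call pays for the horizon. Below, $C_1$ is the absolute constant of Lemma 6.2.

---

**Algorithm 1: Reward-free exploration by refinement**

*Phase I: Exploration*

1. Set $\nu_0=\varepsilon/(22C_1)$, $n=\lceil\log_2(1/\nu_0)\rceil$ and $\Lambda_0=12H\min\{B,d\}/\nu_0$. Take any $\theta_{\rm in}\in\Theta$, and take $M_{\rm in}$ from Lemma 6.3.
2. In the original MDP, compute $(\theta^\circ,M^\circ)=\mathrm{REFINE}(\theta_{\rm in},M_{\rm in},\Lambda_0,\nu_0,\delta/2)$.
3. Form the stopped family of $(\theta^\circ,M^\circ)$, defined below. Set $(\hat\theta_0,\hat M_0)=(\theta^\circ,M^\circ)$.
4. For $j=1,\dots,n$, put $\nu_j=2^{-j}\nu_0$ and compute, in the stopped family,
$$(\hat\theta_j,\hat M_j)=\mathrm{REFINE}\big(\hat\theta_{j-1},\ (\hat M_{j-1}+M^\circ)/5,\ 40C_1,\ \nu_j,\ 2^{j-n-2}\delta\big).$$

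*Phase II: Planning*

5. Given $r$, return an optimal policy for $r$ under the original kernel $P_{\hat\theta}$, where $\hat\theta=\hat\theta_n$.

---

**Variance-penalized Uncertainty.** We measure the uncertainty of a state-action pair by

$$u_{\theta,M}(z)=\max_{g:\mathcal S\to[-1,1]}\Big\{2\|\phi_g(z)\|_{M^{-1}}-[P_\theta g^2](z)\Big\}.\tag{2}$$

The maximum is attained, by compactness and dominated convergence. The penalty forces the second moment of a maximizer to be at most its width $\|\phi_g\|_{M^{-1}}$. One number therefore serves as both a variance bound and an uncertainty, and no hierarchy of moment estimators is needed. For trajectories and policies, define

$$U_{\theta,M}=\sum_{h=1}^Hu_{\theta,M}(s_h,a_h),\qquad J^\pi(\theta,M)=\mathbb E^\pi_\theta\min\{1,U_{\theta,M}\}.$$

---

**Algorithm 2: REFINE$(\theta_0,M_0,\Lambda,\nu,\delta)$**

1. Set $\ell=\log(4/\delta)$ and $K=\lceil(d^2\log(4\Lambda)+d\ell)/\nu\rceil$. Let $\Theta_0=\{\theta\in\Theta:\|\theta-\theta_0\|_{M_0}\le1\}$ and $(\theta_1,M_1)=(\theta_0,M_0)$.
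2. For $k=1,\dots,K$, let $(\theta_{(k)},M_{(k)})$ be the current pair, and run a policy $\pi_k$ that maximizes $J^\pi(\theta_{(k)},M_{(k)})$. At step $h$, with $t=(k-1)H+h$ and current state-action pair $z_t$:
   - Let $g_t$ attain $u_{\theta_t,M_t}(z_t)$. Put $x_t=\phi_{g_t}(z_t)$ and $b_t=\|x_t\|_{M_t^{-1}}$.
   - Call $t$ *active* if $b_t>\Lambda^{-2}u_{\theta_t,M_0}(z_t)$. In that case set $y_t=\min\{1,b_t\}$ and $\lambda_t=y_t/(db_t^2)$. Otherwise set $y_t=\lambda_t=0$.
   - Observe the next state $s'_t$ and update
$$\theta_{t+1}=\arg\min_{\theta\in\Theta_0}\Big\{\|\theta-\theta_t\|_{M_t}^2+\lambda_t\big([P_\theta g_t](z_t)-g_t(s_t')\big)^2\Big\},$$
$$M_{t+1}=\frac{M_t+\lambda_tx_tx_t^\top}{1+\gamma_t},\qquad\gamma_t=\frac{y_t+\nu\mathbf 1\{h=H\}}{4d^2}.$$
3. Choose
$$\bar\theta\in\arg\min_{\theta\in\Theta_0}\sum_{k=1}^K\|\theta-\theta_{(k)}\|_{M_{(k)}},\qquad X\in\arg\min_{X\succ0}\sum_{k=1}^K\big[2\log\det(X+M_{(k)})-\log\det X\big].$$
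4. Return $(\bar\theta,\bar M)$, where $\bar M=X/6000^2$.

---

**Regression with Forgetting.** An active step raises $\log\det M_t$ by at least $y_t/(2d)$. The part of $\gamma_t$ proportional to $y_t$ takes back at most half of this, so the determinant still measures progress. Meanwhile, noise adds about $y_t/d^2$ to the error $\|\theta_t-\theta^*\|_{M_t}$, and forgetting removes a fraction of order $y_t/d^2$ of that error. The error therefore stays bounded on average, however much the determinant grows.

**Aggregation of Ellipsoids.** Some individual pairs $(\theta_{(k)},M_{(k)})$ may have large error. Step 3 avoids a union bound over them by taking a median. The matrix $X$ is the log-determinant mean studied by Chebbi and Moakher (2012) and Sra (2016). We use the fact that it behaves like a median for both the norms and their duals.

**Stopped Family.** Let $u^\circ=u_{\theta^\circ,M^\circ}$. The stopped family has an absorbing state $\bot$ and states $(s,c)$, where $c\le1$ is a finite sum of values of $u^\circ$. It starts at $(s_1,0)$. Suppose action $a$ is taken at $(s,c)$, and put $c'=c+u^\circ(s,a)$.

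- If $c'\le1$, the next state is $(s',c')$ with $s'\sim P_\theta(\cdot|s,a)$, and the transition has feature $\phi(s'|s,a)$.
- If $c'>1$, the next state is $\bot$.

All other features are zero. The parameter set is $\Theta^\circ=\{\theta\in\Theta:\|\theta-\theta^\circ\|_{M^\circ}\le1\}$.

This is an affine family, and one real episode simulates one of its episodes. Its uncertainty (2) equals the original uncertainty on steps with $c'\le1$ and is zero on all other steps. Truncation by an absorbing state is also used in the tabular algorithm of Z. Zhang et al. (2020).

**Computational Complexity.** The policy $\pi_k$ is obtained by backward induction on the state and the accumulated uncertainty, so it need not be Markov in the original state. The final policy is Markov. Problem (2) is nonconvex, and we assume an oracle for it and for the other optimizations. HF-UCRL-RFE++ also relies on an optimization oracle. We make no claim of polynomial running time.

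## 5 Main Results

### 5.1 Upper Bounds

**Theorem 5.1.** Let $\varepsilon,\delta\in(0,1)$. Algorithm 1 explores for

$$O\left(\frac{d^2+d\log(1/\delta)}{\varepsilon^2}+\frac{d^2\log(H\min\{B,d\})}{\varepsilon}\right)$$

episodes. With probability at least $1-\delta$,

$$\sup_\pi\mathrm{TV}\big(\mathbb P^\pi_{\theta^*},\mathbb P^\pi_{\hat\theta}\big)\le\varepsilon/2.\tag{3}$$

On this event, the returned policy is $\varepsilon$-optimal for every reward satisfying Assumption 3.2.

**Remark 5.2.** The bound is $O((d^2+d\log(1/\delta))\varepsilon^{-2})$ as long as $H\min\{B,d\}\le\exp(1/\varepsilon)$. Unlike (1), it stays bounded as $B\to\infty$. By (3), it also covers every objective that is a $[0,1]$-valued function of the trajectory.

Dividing the rewards by $H$ gives the next result.

**Corollary 5.3.** If the total reward is at most $H$ and $\varepsilon<H$, it suffices to explore for

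$$O\left(\frac{H^2(d^2+d\log(1/\delta))}{\varepsilon^2}+\frac{Hd^2\log(H\min\{B,d\})}{\varepsilon}\right)$$

episodes.

### 5.2 Lower Bounds

The main hard instance has three states: start, alive and dead. From start, the agent moves to alive with probability $4\varepsilon$ and to dead otherwise. It earns $1/H$ per step while alive. There, an action $a\in\mathbb R^{d-2}$ leads to the absorbing state dead with probability $\|a-w\|^2/8$, where $w$ is unknown. This probability is linear in $(1,w,\|w\|^2)$.

To survive for most of an episode, the agent must locate $w$ to accuracy about $H^{-1/2}$. The proof formalizes the idea that each halving of the error costs about $d^2$ deaths.

**Theorem 5.4.** Let $d\ge5$, $B\ge3$, $H\ge2$, $\varepsilon\le1/40$ and $\delta\le1/4$. Then

$$K^*=\Omega\left(\frac{d^2+d\log(1/\delta)}{\varepsilon^2}+\frac{d^2\log H}{\varepsilon}\right).$$

This holds for three-state MDPs with a stationary reward in $\{0,1/H\}$ that is revealed before exploration.

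**Remark 5.5.** The number of actions in the instance grows with $H$, so there is no conflict with the tabular results. The term $d^2\varepsilon^{-2}$ is due to J. Zhang et al. (2023), and the term $d\log(1/\delta)\varepsilon^{-2}$ follows from a standard bandit argument. The term $d^2\varepsilon^{-1}\log H$ is the new one.

Combining the two theorems, and rescaling the rewards for part (b), gives the following.

**Corollary 5.6.** Assume the conditions of Theorem 5.4.

(a) If $\log\min\{B,d\}=O(\log H+1/\varepsilon)$, then

$$K^*=\Theta\left(\frac{d^2+d\log(1/\delta)}{\varepsilon^2}+\frac{d^2\log H}{\varepsilon}\right).$$

(b) Suppose instead that each reward lies in $[0,1]$ and that $\log\min\{B,d\}\le H$. Then the minimax sample complexity is $\Theta(H^2(d^2+d\log(1/\delta))\varepsilon^{-2})$.

## 6 Proof of Theorem 5.1

We deduce the theorem from three lemmas, which are proved in Appendix A. The first shows that uncertainty controls the distance between trajectory laws, with no dependence on $H$.

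**Lemma 6.1.** In an affine family, let $\theta,\theta'\in\Theta$ and $e=\|\theta-\theta'\|_M$. For every policy $\pi$,

$$D^2(\mathbb P_\theta^\pi,\mathbb P_{\theta'}^\pi)\le24\max\{1,e^2\}J^\pi(\theta,M),\qquad J^\pi(\theta',M)\le200(1+e)^3J^\pi(\theta,M).$$

The second is the guarantee of REFINE. Its cost depends logarithmically on the ratio $\Lambda$ between the initial and target uncertainties.

**Lemma 6.2.** There is an absolute constant $C_1\ge1$ with the following property. Consider an affine family with $\theta^*\in\Theta$, a valid pair $(\theta_0,M_0)$, and numbers $\Lambda\ge1$ and $\nu\in(0,1]$. Suppose that, under every policy $\pi$,

$$U_{\theta^*,M_0}\le\Lambda\ \text{ almost surely},\qquad\mathbb E^\pi_{\theta^*}U_{\theta^*,M_0}\le\Lambda\nu.\tag{4}$$

Then, with probability at least $1-\delta$, REFINE returns a valid pair with $\sup_\pi J^\pi(\theta^*,\bar M)\le C_1\nu$.

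The third provides a starting point.

**Lemma 6.3.** In a linear mixture MDP, there is a matrix $M_{\rm in}$, determined by $\phi$ and $B$, such that for all $\theta,\theta'\in\Theta$ and all $z$,

$$\|\theta-\theta'\|_{M_{\rm in}}\le1,\qquad u_{\theta,M_{\rm in}}(z)\le12\min\{B,d\}.$$

We also use two comparison rules from Lemma A.1:

$$u_{\theta,M'}\le c\,u_{\theta,M}\ \text{ if }M\preceq cM'\text{ and }c\ge1,\qquad u_{\theta',M}\le2(1+\|\theta-\theta'\|_M)\,u_{\theta,M}.\tag{5}$$

**Proof of Theorem 5.1.** A tilde marks quantities of the stopped family.

*First call.* Lemma 6.3 gives (4) with $\Lambda=\Lambda_0$ and $\nu=\nu_0$. So, with probability at least $1-\delta/2$, the pair $(\theta^\circ,M^\circ)$ is valid and $\sup_\pi J^\pi(\theta^*,M^\circ)\le C_1\nu_0$. Assume this from now on. Then $\theta^*\in\Theta^\circ$, and (5) gives

$$\mathbb P^\pi_{\theta^*}(U_{\theta^\circ,M^\circ}>1)\le\mathbb E^\pi_{\theta^*}\min\{1,4U_{\theta^*,M^\circ}\}\le4C_1\nu_0.\tag{6}$$

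*Later calls.* We show by induction that $(\hat\theta_j,\hat M_j)$ is valid and that $\sup_\pi\tilde J^\pi(\theta^*,\hat M_j)\le C_1\nu_j$. For $j=0$, this holds because stopping only removes terms from $U$.

Assume the claim for $j-1$, and let $N=(\hat M_{j-1}+M^\circ)/5$. Both $\hat\theta_{j-1}$ and $\theta^*$ lie in $\Theta^\circ$, so

$$\|\hat\theta_{j-1}-\theta^*\|_N^2\le(1+4)/5=1.$$

By construction, $\tilde U_{\theta^\circ,M^\circ}\le1$. Hence (5) gives $\tilde U_{\theta^*,N}\le5\tilde U_{\theta^*,M^\circ}\le20$. It also gives $\tilde U_{\theta^*,N}\le5\tilde U_{\theta^*,\hat M_{j-1}}$. Therefore

$$\tilde U_{\theta^*,N}\le20\min\{1,\tilde U_{\theta^*,\hat M_{j-1}}\}.$$

The expectation of the right side is at most $20C_1\nu_{j-1}=40C_1\nu_j$. Thus (4) holds with $\Lambda=40C_1$, and Lemma 6.2 completes the induction. The failure probabilities of these calls sum to at most $\delta/2$.

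*Accuracy.* For every parameter in $\Theta^\circ$, a trajectory with $U_{\theta^\circ,M^\circ}\le1$ has the same probability in the original and stopped families. We use the identity $\mathrm{TV}(p,q)=\sum(p-q)_+$, the bound (6), Lemma 6.1 and $\nu_n\le\nu_0^2$ to get

$$\mathrm{TV}(\mathbb P^\pi_{\theta^*},\mathbb P^\pi_{\hat\theta})\le4C_1\nu_0+\mathrm{TV}(\tilde{\mathbb P}^\pi_{\theta^*},\tilde{\mathbb P}^\pi_{\hat\theta})\le4C_1\nu_0+\sqrt{48C_1\nu_n}\le11C_1\nu_0=\frac\varepsilon2.$$

Every policy value is therefore estimated to within $\varepsilon/2$, and the returned policy is $\varepsilon$-optimal.

*Number of episodes.* The first call uses

$$O\big(\varepsilon^{-1}[d^2\log(2H\min\{B,d\}/\varepsilon)+d\log(1/\delta)]\big)$$

episodes. Call $j$ uses $O(2^j\nu_0^{-1}[d^2+d\log(1/\delta)+d(n-j)])$ episodes. Since $2^n\le2/\nu_0$, the later calls use $O((d^2+d\log(1/\delta))\varepsilon^{-2})$ episodes in total. The bound $\log(2/\varepsilon)\le2/\varepsilon$ finishes the proof. ∎

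## 7 Conclusion

A long horizon costs an additive $d^2\varepsilon^{-1}\log H$ episodes in reward-free exploration for linear mixture MDPs, and it does not affect the $\varepsilon^{-2}$ term.

Our upper and lower bounds differ by the term $d^2\varepsilon^{-1}\log\min\{B,d\}$. This matters only when $\log\min\{B,d\}$ is much larger than both $\log H$ and $1/\varepsilon$, and we have not determined whether it is needed. The constants in the upper bound are very large, and the algorithm uses optimization oracles. A practical algorithm with the same rate remains to be found.

## A Proofs Omitted from Section 6

### A.1 Proof of Lemma 6.1

We first collect the properties of (2). The argument $z$ is fixed and omitted.

**Lemma A.1.** Let $g$ attain $u=u_{\theta,M}$, and put $b=\|\phi_g\|_{M^{-1}}$. Let $\theta'\in\Theta$, $e=\|\theta-\theta'\|_M$ and $N\succ0$. Then:

(a) $P_\theta g^2\le b\le u\le2b$.

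(b) If $M\preceq cM'$ with $c\ge1$, then $u_{\theta,M'}\le cu$.

(c) $P_{\theta'}g^2\le(1+e)b$.

(d) $u\le2(1+e)u_{\theta',M}$, and by symmetry $u_{\theta',M}\le2(1+e)u$.

(e) $D^2(P_\theta,P_{\theta'})\le\max\{1,e^2\}u$.

(f) $\|\phi_g\|^2_{N^{-1}}\le u_{\theta,N}\max\{b,u_{\theta,N}\}$.

(g) If $\|\theta-\theta'\|_N\le2$ and $b\le\eta^2u_{\theta,N}$ with $\eta\in(0,1]$, then $u_{\theta',M}\le49\eta\,u_{\theta',N}$.

The next lemma is a truncated form of subadditivity for the Hellinger distance. Inequalities of this type are known (Jacod and Shiryaev, 2003; Jayram, 2009; Foster et al., 2024). We include a proof of the version we need.

**Lemma A.2.** Let $\mathbb P,\mathbb Q$ be the trajectory laws of one policy under kernels $P,Q$. Put $Z=\sum_hD^2(P(\cdot|s_h,a_h),Q(\cdot|s_h,a_h))$. Then $D^2(\mathbb P,\mathbb Q)\le24\,\mathbb E_{\mathbb P}\min\{1,Z\}$.

**Proof of Lemma 6.1.** The first claim follows from Lemmas A.1(e) and A.2. For the second, apply Lemma A.1(d) and the inequality $q\le2p+2(\sqrt p-\sqrt q)^2$:

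$$J^\pi(\theta',M)\le2(1+e)\,\mathbb E^\pi_{\theta'}\min\{1,U_{\theta,M}\}\le2(1+e)\big[2J^\pi(\theta,M)+4D^2(\mathbb P^\pi_\theta,\mathbb P^\pi_{\theta'})\big].$$

Now insert the first claim. ∎

### A.2 Proof of Lemma 6.2

Assume the hypotheses of Lemma 6.2. Sums over $t$ run from $1$ to $T=KH$. Define

$$e_t=\|\theta_t-\theta^*\|_{M_t},\qquad e_{(k)}=\|\theta_{(k)}-\theta^*\|_{M_{(k)}},\qquad w_t=u_{\theta^*,M_0}(z_t),\qquad Y=\sum_ty_t.$$

The definitions in Algorithm 2 give

$$\lambda_tb_t^2=\frac{y_t}d,\qquad\lambda_ty_t\le\lambda_tb_t\le\frac1d,\qquad\gamma_t\le\frac12,\qquad\nu K\ge d^2\log(4\Lambda)+d\ell.\tag{7}$$

Both $\theta_t$ and $\theta^*$ lie in $\Theta_0$. With Lemma A.1(d), this gives

$$\|\theta_t-\theta^*\|_{M_0}\le2,\qquad u_{\theta_t,M_0}(z_t)\le6w_t.\tag{8}$$

The proofs of the next three lemmas apply Lemma D.1 four times in total. Their conclusions therefore hold together with probability at least $1-4\exp(-\ell)=1-\delta$.

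**Lemma A.3 (Total weight).** $\sum_tw_t\le3\Lambda\nu K$ and $Y\le17\nu K$.

**Lemma A.4 (Average error).** $\sum_{k=1}^Ke_{(k)}\le500K$ and $\sum_t(1+e_t)y_t\le1047\nu K$.

**Lemma A.5 (Average uncertainty).** $\sum_{k=1}^KJ^{\pi_k}(\theta^*,M_{(k)})\le26012\,\nu K$.

The last ingredient is deterministic.

**Lemma A.6 (Matrix median).** The minimizer $X$ in Algorithm 2 exists. For every vector $v$, each of the inequalities

$$\|v\|_X^2\le2\|v\|^2_{M_{(k)}},\qquad\|v\|^2_{X^{-1}}\le2\|v\|^2_{M_{(k)}^{-1}}$$

holds for at least $K/4$ indices $k$.

**Proof of Lemma 6.2.** *Validity.* Lemma A.6, the triangle inequality and the minimality of $\bar\theta$ give

$$\|\bar\theta-\theta^*\|_X\le\frac{4\sqrt2}K\sum_k\|\bar\theta-\theta^*\|_{M_{(k)}}\le\frac{8\sqrt2}K\sum_ke_{(k)}\le6000.$$

The last step uses Lemma A.4. So $(\bar\theta,\bar M)$ is valid.

*Uncertainty.* Let $\mathcal G=\{k\le K:e_{(k)}\le4000\}$. By Lemma A.4, $|\mathcal G|\ge7K/8$. Put $c=200\cdot4001^3$. For $k\in\mathcal G$ and any policy $\pi$, Lemma 6.1 and the choice of $\pi_k$ give

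$$J^\pi(\theta^*,M_{(k)})\le cJ^\pi(\theta_{(k)},M_{(k)})\le cJ^{\pi_k}(\theta_{(k)},M_{(k)})\le c^2J^{\pi_k}(\theta^*,M_{(k)}).\tag{9}$$

Fix $z$, and let $f$ attain $u_{\theta^*,X}(z)$. Apply the second inequality of Lemma A.6 to $\phi_f(z)$, and use $f/\sqrt2$ as a test function in (2). This shows that

$$u_{\theta^*,M_{(k)}}(z)\ge\tfrac12u_{\theta^*,X}(z)\tag{10}$$

for at least $K/4$ indices. At least $K/8$ of them lie in $\mathcal G$.

Now fix a trajectory with $U_{\theta^*,X}>0$. Let $\sigma_k\in[0,1]$ be the fraction of $U_{\theta^*,X}$ contributed by the steps at which (10) holds for $k$. Then $\sum_{k\in\mathcal G}\sigma_k\ge K/8$, and

$$\min\{1,U_{\theta^*,M_{(k)}}\}\ge\frac{\sigma_k}2\min\{1,U_{\theta^*,X}\}.$$

Consequently, on every trajectory,

$$\min\{1,U_{\theta^*,X}\}\le\frac{16}K\sum_{k\in\mathcal G}\min\{1,U_{\theta^*,M_{(k)}}\}.$$

Take the expectation over a fresh trajectory from $\mathbb P^\pi_{\theta^*}$. Then (9), Lemma A.5 and Lemma A.1(b) give

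$$J^\pi(\theta^*,\bar M)\le6000^2\cdot16c^2\cdot26012\,\nu.$$

We may take $C_1=10^{40}$. ∎

### A.3 Proof of Lemma 6.3

Let $\mathcal X$ be the closure of the set of all $\phi_g(z)$ with $g:\mathcal S\to[-1,1]$. For $x\in\mathcal X$ and $\theta,\theta'\in\Theta$, we have $\|x\|\le2$ and $|\langle x,\theta-\theta'\rangle|\le2$.

Choose $v_1,\dots,v_m\in\mathcal X$ forming a basis of the span of $\mathcal X$ with maximal volume. This is a barycentric spanner (Awerbuch and Kleinberg, 2008): by Cramer's rule, every $x\in\mathcal X$ has coefficients in $[-1,1]$ in this basis. Set

$$M_{\rm in}=\frac1{8d}\sum_{i=1}^mv_iv_i^\top+\frac1{8B^2}I.$$

Then $\|\theta-\theta'\|^2_{M_{\rm in}}\le\frac12+\frac12$. For $x\in\mathcal X$ and any vector $v$,

$$\langle x,v\rangle^2\le d\sum_i\langle v_i,v\rangle^2\le8d^2\|v\|^2_{M_{\rm in}},\qquad\langle x,v\rangle^2\le4\|v\|^2\le32B^2\|v\|^2_{M_{\rm in}}.$$

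Thus $\|x\|_{M_{\rm in}^{-1}}\le6\min\{B,d\}$, and the bound on $u$ follows from (2). ∎

## B Proofs of the Lemmas in Appendix A

### B.1 Proof of Lemma A.1

(a) The function $t\mapsto2tb-t^2P_\theta g^2$ on $[0,1]$ is maximized at $t=1$. Its derivative there is nonnegative, so $P_\theta g^2\le b$. Since $u=2b-P_\theta g^2$, we get $b\le u\le2b$.

(b) For $|f|\le1$ and $c\ge1$, the test function $f/\sqrt c$ in (2) gives

$$2\sqrt c\,\|\phi_f\|_{M^{-1}}-P_\theta f^2\le cu.\tag{11}$$

Combine this with $\|\phi_f\|_{M'^{-1}}\le\sqrt c\,\|\phi_f\|_{M^{-1}}$.

(c) The test function $g^2$ gives $2\|\phi_{g^2}\|_{M^{-1}}\le u+P_\theta g^4\le u+P_\theta g^2=2b$. Hence

$$P_{\theta'}g^2\le P_\theta g^2+e\|\phi_{g^2}\|_{M^{-1}}\le(1+e)b.$$

(d) Use the test function $g/(1+e)$ in $u_{\theta',M}$. By (c) and (a), $u_{\theta',M}\ge b/(1+e)\ge u/(2+2e)$.

(e) Write $p=P_\theta(\cdot|z)$ and $q=P_{\theta'}(\cdot|z)$. Put $f=(q-p)/\max\{p,|q-p|\}$, with $0/0=0$. Pointwise,

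$$2(q-p)f-pf^2\ge\frac{(q-p)^2}{\max\{p,|q-p|\}}\ge(\sqrt q-\sqrt p)^2.$$

Summing gives $2D^2(p,q)\le2e\|\phi_f\|_{M^{-1}}-P_\theta f^2$. Apply (11) with $c=\max\{1,e^2\}$.

(f) Put $w=u_{\theta,N}$. For $t\in(0,1]$, the test function $tg$ gives $2t\|\phi_g\|_{N^{-1}}\le w+t^2b$. Take $t=1$ if $w\ge b$, take $t=\sqrt{w/b}$ if $0<w<b$, and let $t\to0$ if $w=0$.

(g) Let $f$ attain $u_{\theta',M}$. Put $b'=\|\phi_f\|_{M^{-1}}$ and $w'=u_{\theta',N}$. Using the test function $f^2$ in $u_{\theta',N}$, and then (a), we get

$$P_\theta f^2\le P_{\theta'}f^2+2\|\phi_{f^2}\|_{N^{-1}}\le2P_{\theta'}f^2+w'\le2b'+w'.$$

The test function $\eta f/2$ in $u_{\theta,M}$ therefore gives

$$u\ge\eta b'-\frac{\eta^2}4(2b'+w')\ge\frac\eta2b'-\frac{\eta^2}4w'.$$

On the other hand, (a) and (d) give $u\le2b\le2\eta^2u_{\theta,N}\le12\eta^2w'$. Hence $u_{\theta',M}\le2b'\le49\eta w'$. ∎

### B.2 Proof of Lemma A.2

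Let $D_h$ be the $h$-th term of $Z$. Cut the trajectory immediately after $(s_h,a_h)$ for the first $h$ with $D_1+\dots+D_h>1/2$. If there is no such $h$, keep the whole trajectory. Let $p,q$ be the laws of the resulting prefix under $\mathbb P,\mathbb Q$, and let $I$ indicate that a cut occurred.

Let $G$ be the product of $1-D_h$ over the transitions completed in the prefix. Then $G\ge1/2$. Moreover, $\sqrt{pq}/G$ is the law of the prefix when each transition is drawn from the normalization of $\sqrt{PQ}$. So $\sum\sqrt{pq}/G=1$.

Put $W=1/G-1+I\in[0,2]$. If $I=1$, then $Z>1/2$. If $I=0$, then $Z\le1/2$ and $W\le2Z$. In both cases $W\le4\min\{1,Z\}$.

The quantity

$$S=\sum\sqrt{pq}\,W=1-\sum_{I=0}\sqrt{pq}$$

is at least $D^2(p,q)$ and at least $D^2(\mathbb P,\mathbb Q)$. Pointwise,

$$\sqrt{pq}\,W\le pW+pW^2+\tfrac14(\sqrt q-\sqrt p)^2.$$

Summing gives $S\le3\,\mathbb E_{\mathbb P}W+S/2$. Hence $S\le6\,\mathbb E_{\mathbb P}W\le24\,\mathbb E_{\mathbb P}\min\{1,Z\}$. ∎

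### B.3 Proof of Lemma A.3

Apply Lemma D.1(i) to the episode sums of $w_t$. By (4) and (7),

$$\sum_tw_t\le2\Lambda\nu K+\Lambda\ell\le3\Lambda\nu K.$$

At an active step, $u_{\theta_t,M_0}(z_t)<\Lambda^2b_t$. So Lemma A.1(f), (7) and (8) give

$$\lambda_t\|x_t\|^2_{M_0^{-1}}\le\lambda_t\cdot6w_t\cdot\Lambda^2b_t\le6\Lambda^2w_t/d.$$

We have $M_{T+1}\preceq M_0+\sum_t\lambda_tx_tx_t^\top$. The arithmetic-geometric mean inequality for eigenvalues then gives

$$\log\frac{\det M_{T+1}}{\det M_0}\le d\log\Big(1+\frac{18\Lambda^3\nu K}{d^2}\Big)\le3d\log(4\Lambda)+\frac{\nu K}d\le\frac{4\nu K}d.$$

The matrix determinant lemma gives the lower bound

$$\log\frac{\det M_{T+1}}{\det M_0}=\sum_t\Big[\log\Big(1+\frac{y_t}d\Big)-d\log(1+\gamma_t)\Big]\ge\frac Y{2d}-\frac{Y+\nu K}{4d}.$$

Comparing the two bounds yields $Y\le17\nu K$. ∎

### B.4 Proof of Lemma A.4

Let $\mathbb E_t$ denote expectation given everything up to and including $z_t$. Put $\zeta_t=g_t(s'_t)-[P_{\theta^*}g_t](z_t)$ at active steps, and $\zeta_t=0$ otherwise. Define

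$$M_t^+=M_t+\lambda_tx_tx_t^\top,\qquad e_t^+=\|\theta_{t+1}-\theta^*\|_{M_t^+}=\sqrt{1+\gamma_t}\,e_{t+1},$$

$$\beta_t=\langle x_t,\theta_t-\theta^*\rangle,\qquad\mu_t=\frac{\lambda_t}{1+y_t/d},\qquad\Psi_t=\sqrt{1+e_t^2},\qquad\Psi_t^+=\sqrt{1+(e_t^+)^2}.$$

Then $\mathbb E_t\zeta_t=0$ and $|\zeta_t|\le2$. At an active step, Lemma A.1(c) gives $\mathbb E_t\zeta_t^2\le\min\{1,(1+e_t)b_t\}$. So at every step

$$\mathbb E_t\zeta_t^2\le2\Psi_ty_t.\tag{12}$$

This bound does not require $(\theta_t,M_t)$ to be valid.

*One regression step.* The objective defining $\theta_{t+1}$ is

$$F(\theta)=\|\theta-\theta_t\|^2_{M_t}+\lambda_t(\langle x_t,\theta-\theta^*\rangle-\zeta_t)^2.$$

Its Hessian is $2M_t^+$, and its minimum over $\mathbb R^d$ is $\mu_t(\beta_t-\zeta_t)^2$. Since $\Theta_0$ is convex and contains $\theta^*$,

$$(e_t^+)^2\le F(\theta^*)-F(\theta_{t+1})\le e_t^2+\lambda_t\zeta_t^2-\mu_t(\beta_t-\zeta_t)^2.$$

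By (7), $\lambda_t-\mu_t=\mu_ty_t/d\le1/d^2$. Put $\alpha_t=d\mu_t\beta_t/\Psi_t$. Concavity of the square root gives

$$\Psi_t^+-\Psi_t\le\frac1{d^2}\cdot\frac{\zeta_t^2}{2\Psi_t}+\frac1d\Big(\alpha_t\zeta_t-\frac{\alpha_t\beta_t}2\Big).\tag{13}$$

*Noise.* The variable $\zeta_t^2/(2\Psi_t)$ lies in $[0,2]$, and its conditional mean is at most $y_t$ by (12). By Lemma D.1(i), its sum is at most $2Y+2\ell$.

Next, $|\beta_t|\le b_te_t$, so $|\alpha_t|\le1$ by (7). Also $\alpha_t\beta_t\ge0$, and

$$\mathbb E_t(\alpha_t\zeta_t)^2\le2\Psi_ty_t\alpha_t^2=2(d\mu_ty_t)\alpha_t\beta_t\le2\alpha_t\beta_t.$$

Lemma D.1(iii) therefore gives $\sum_t(\alpha_t\zeta_t-\alpha_t\beta_t/2)\le4\ell$. Summing (13), we obtain

$$\sum_t(\Psi_t^+-\Psi_t)\le\frac{2Y+6d\ell}{d^2}.\tag{14}$$

*Forgetting.* Since $\Psi_t^+\le2\Psi_{t+1}$ and $\Psi_{t+1}\le1+e_{t+1}$,

$$\Psi_t^+-\Psi_{t+1}=\frac{\gamma_te_{t+1}^2}{\Psi_t^++\Psi_{t+1}}\ge\frac{\gamma_t}3(e_{t+1}-1).$$

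Sum over $t$, and use (14) and $\Psi_1-\Psi_{T+1}\le1$. Multiplying by $12d^2$ and applying Lemma A.3 gives

$$\sum_ty_te_{t+1}+\nu\sum_{k=1}^Ke_{kH+1}\le25Y+\nu K+72d\ell+12d^2\le498\nu K.\tag{15}$$

Since $e_{(1)}\le1$ and $e_{(k+1)}=e_{kH+1}$, the first claim follows.

For the second claim, note that $\theta_{t+1}$ is the $M_t^+$-projection onto $\Theta_0$ of

$$\theta_t+\lambda_t(\zeta_t-\beta_t)(M_t^+)^{-1}x_t.$$

At active steps, $|\zeta_t-\beta_t|=|g_t(s_t')-[P_{\theta_t}g_t](z_t)|\le2$. Projection is nonexpansive and $\theta_t\in\Theta_0$, so $\|\theta_{t+1}-\theta_t\|_{M_t^+}\le2\lambda_tb_t\le2$. Hence $e_t\le e_t^++2\le2e_{t+1}+2$. With (15), this gives

$$\sum_t(1+e_t)y_t\le3Y+996\nu K\le1047\nu K.\qquad∎$$

### B.5 Proof of Lemma A.5

We claim that, on the trajectory of episode $k$,

$$\min\{1,U_{\theta^*,M_{(k)}}\}\le\sum_{t\text{ in episode }k}\Big[12(1+e_t)y_t+\frac{147}\Lambda w_t\Big].\tag{16}$$

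This is immediate if the $y_t$ of the episode sum to at least $1$. Suppose they sum to less than $1$. Since $M_{t+1}\preceq(1+y_t/d)M_t$, we have $M_t\preceq3M_{(k)}$ throughout the episode. By Lemma A.1(b),

$$u_{\theta^*,M_{(k)}}(z_t)\le3u_{\theta^*,M_t}(z_t).$$

At an active step, $y_t<1$ forces $b_t=y_t$. Lemma A.1(a) and (d) then give $u_{\theta^*,M_t}(z_t)\le4(1+e_t)y_t$.

At an inactive step, (8) allows us to apply Lemma A.1(g) with $N=M_0$ and $\eta=1/\Lambda$. This gives $u_{\theta^*,M_t}(z_t)\le49w_t/\Lambda$, and (16) follows.

By Lemmas A.3 and A.4, the right sides of (16) sum over $k$ to at most $13005\nu K$. Given the earlier episodes, the left side has mean $J^{\pi_k}(\theta^*,M_{(k)})$. Lemma D.1(ii) and $\ell\le\nu K$ finish the proof. ∎

### B.6 Proof of Lemma A.6

Let $\sigma_1,\dots,\sigma_d$ be the eigenvalues of $M_{(k)}^{-1}X$. Up to a constant, the $k$-th term of the objective is $2\sum_i\log(\sigma_i^{1/2}+\sigma_i^{-1/2})$. Sublevel sets are therefore compact subsets of the positive definite cone, and a minimizer exists.

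Put $A_k=X^{-1/2}M_{(k)}X^{-1/2}$. The first-order condition is

$$\frac1K\sum_k(I+A_k)^{-1}=\frac12I.$$

For a unit vector $v$, we have $v^\top(I+A_k)^{-1}v\ge1/(1+v^\top A_kv)$. This exceeds $2/3$ whenever $v^\top A_kv<1/2$, which can therefore happen for at most $3K/4$ indices. This proves the first inequality.

Since $(I+A^{-1})^{-1}=I-(I+A)^{-1}$, the matrices $A_k^{-1}$ satisfy the same first-order identity. The same argument proves the second inequality. ∎

## C Proof of the Lower Bound

All instances have states start, alive and dead. The state dead is absorbing. The reward is $1/H$ in alive and zero elsewhere.

The first coordinate of $\theta^*$ is always $3/2$. A transition with known probability $c$ has feature $\frac23c\,\mathbf e_1$. We prove the three terms of Theorem 5.4 separately, which suffices because $K^*$ is a worst case over instances.

### C.1 The term $d^2\varepsilon^{-1}\log H$

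We may assume $H\ge10^9$. For smaller $H$, we have $\log H\le1/\varepsilon$, and the term is dominated by the bound of Appendix C.2.

**The instance.** Let $m=d-2\ge3$, $\rho=4\varepsilon$ and $Q=[-m^{-1/2},m^{-1/2}]^m$. Let $\mathcal A\subset Q$ be a finite $H^{-1/2}$-net of $Q$. From start, every action leads to alive with probability $\rho$ and to dead otherwise. For $w\in Q$, action $a$ in alive leads to dead with probability

$$p_w(a)=\|a-w\|^2/8\le1/2,$$

and stays in alive otherwise.

To write this as a linear mixture MDP, put $\theta^*=\frac32(1,w,\|w\|^2)$ and $\psi(a)=\frac18(\|a\|^2,-2a,1)$. Set

$$\phi(\text{dead}\,|\,\text{alive},a)=\tfrac23\psi(a),\qquad\phi(\text{alive}\,|\,\text{alive},a)=\tfrac23(\mathbf e_1-\psi(a)).$$

Then $\|\theta^*\|\le3$ and $\|\psi(a)\|\le1/2$, so Definition 3.1 holds.

Draw $w$ at random, with the variables $\sqrt m\,w_i$ independent and of density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$. This density has Fisher information $10$. So the density $f$ of $w$ satisfies

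$$I_0:=\mathbb E\|\nabla\log f(w)\|^2=10m^2.$$

**Trials.** Fix an algorithm that $(\varepsilon,\delta)$-learns with $K$ episodes. Call each step taken in alive a *trial*, and number the trials $0,1,2,\dots$ across episodes. Let $T$ be their total number. After the last one, extend the sequence by fictitious trials with a fixed action.

Let $\xi$ consist of the algorithm's randomness and the $K$ transitions out of start. It is independent of $w$. Let $\mathcal F_n$ be generated by $\xi$ and the outcomes of the first $n$ trials. The action $a_n$ of trial $n$ is $\mathcal F_n$-measurable, $T$ is a stopping time, and the returned policy is $\mathcal F_T$-measurable.

Logarithmic regret lower bounds are often proved by summing the van Trees inequality over time (Gill and Levit, 1995; Keskin and Zeevi, 2014). We need a bound that holds with constant probability, so we use the following inverse-moment version. Put $\kappa=(m-2)^2/8$.

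**Lemma C.1.** Every $\mathcal F_n$-measurable vector $q\in\mathbb R^m$ satisfies $\mathbb E[1/p_w(q)]\le(I_0+n)/\kappa$.

*Proof.* Condition on $\xi$. Let $L_\omega(w)$ be the probability of the outcome sequence $\omega\in\{0,1\}^n$. The function $F_\omega=\sqrt{fL_\omega}$, extended by zero outside $Q$, is Lipschitz with compact support. Apply Lemma D.2 to each $F_\omega$, centered at $q(\omega)$, and sum over $\omega$:

$$\mathbb E\|q-w\|^{-2}\le\frac4{(m-2)^2}\sum_\omega\int\|\nabla F_\omega\|^2=\frac{\mathbb E\|\nabla\log f+\nabla\log L_\omega\|^2}{(m-2)^2}.$$

For fixed $w\notin\mathcal A$, the score $\nabla\log L_\omega$ is a sum of $n$ martingale differences. Each has conditional second moment

$$\frac{\|\nabla_wp_w(a)\|^2}{p_w(a)(1-p_w(a))}=\frac1{2(1-p_w(a))}\le1.$$

The numerator in the previous display is therefore at most $I_0+n$. ∎

Set $N=\lfloor\kappa H/16-I_0\rfloor$ and $L=\sum_{n<N}1/(I_0+n)$. Since $I_0\le720\kappa$ and $H\ge10^9$, we have $N\ge1$ and

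$$L\ge\log\frac{I_0+N}{I_0}\ge\log\Big(\frac H{11520}-1\Big)\ge\frac12\log H.$$

**Lemma C.2.** $\mathbb P(T\ge N)\le\sqrt{\rho K/(\kappa L)}$.

*Proof.* Put $S=\sum_{n<N}p_w(a_n)$ and $R=\sum_{n<T}p_w(a_n)$. The Cauchy–Schwarz inequality gives

$$L^2\le S\sum_{n<N}\frac1{(I_0+n)^2\,p_w(a_n)}.$$

By Lemma C.1, $\mathbb E[1/S]\le1/(\kappa L)$.

Next, $\mathbb ER$ is the expected number of real trials that end in dead. Each entry into alive allows at most one such trial, so $\mathbb ER\le\rho K$. Finally, $R\ge S$ on the event $\{T\ge N\}$. Hence

$$\mathbb P(T\ge N)\le\mathbb E\sqrt{R/S}\le\sqrt{\mathbb ER\cdot\mathbb E[1/S]}.\qquad∎$$

**Lemma C.3.** The probability that $T<N$ and the returned policy is $\varepsilon$-optimal is at most $1/4$.

*Proof.* Represent any randomization of the returned policy by an independent seed $\xi'$. Given $\xi'$, let $q_2,\dots,q_H$ be the actions it takes at steps $2,\dots,H$ as long as it stays alive. Define

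$$\sigma_h=\prod_{2\le i<h}(1-p_w(q_i)),\qquad v=\frac1H\sum_{h=2}^H\sigma_h.$$

The value of the policy is $\rho\,\mathbb E_{\xi'}v$.

Some action has $p_w(a)\le1/(8H)$. The optimal value is therefore at least $\rho\cdot\frac78\cdot\frac{H-1}H\ge\frac34\rho$. Since $\varepsilon=\rho/4$, an $\varepsilon$-optimal policy has $\mathbb E_{\xi'}v\ge1/2$, and so $\mathbb E_{\xi'}v^2\ge1/4$.

We have $\sum_h\sigma_hp_w(q_h)\le1$ and $\sigma_h\le1$. The Cauchy–Schwarz inequality gives

$$v^2\le\frac1{H^2}\sum_{h=2}^H\frac1{p_w(q_h)}.$$

Replace each $q_h$ by a fixed action on the event $\{T\ge N\}$. For fixed $\xi'$, the result is $\mathcal F_N$-measurable. Lemma C.1 then gives

$$\mathbb E\big[v^2\mathbf 1\{T<N\}\big]\le\frac{I_0+N}{\kappa H}\le\frac1{16}.$$

Markov's inequality finishes the proof. ∎

The algorithm succeeds with probability at least $3/4$, so Lemma C.3 forces $\mathbb P(T\ge N)\ge1/2$. Lemma C.2 now gives

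$$K\ge\frac{\kappa L}{4\rho}\ge\frac{(d-4)^2\log H}{256\,\varepsilon}.$$

### C.2 The terms $d^2\varepsilon^{-2}$ and $d\log(1/\delta)\varepsilon^{-2}$

These are standard bandit arguments (Dani et al., 2008; Mannor and Tsitsiklis, 2004). We include them to verify the normalization.

Let $n=d-1$ and $\Delta=40\varepsilon\le1$. Make alive absorbing. For vectors $a,\mu$ in the unit ball of $\mathbb R^n$, put $\theta^*=\frac32(1,\mu)$ and

$$\phi(\text{alive}\,|\,\text{start},a)=\tfrac23(\tfrac12,\tfrac a4),\qquad\phi(\text{dead}\,|\,\text{start},a)=\tfrac23(\tfrac12,-\tfrac a4).$$

Definition 3.1 holds. Each episode reveals one Bernoulli variable with mean $\frac12+\frac14\langle a,\mu\rangle\in[\frac14,\frac34]$. For means in this range, the Kullback–Leibler divergence is at most $16/3$ times the squared difference of the means. A first action $a$ loses at least $\langle a^*-a,\mu\rangle/8$ against the best action $a^*$.

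*Dimension.* Take $\mathcal A=\{\pm n^{-1/2}\}^n$, and draw $\mu$ uniformly from $\Delta\mathcal A$. Let $F$ be the fraction of coordinates in which the returned first action has the wrong sign, averaged over the policy's randomization. The loss is at least $10\varepsilon F$. A successful algorithm therefore has $\mathbb EF\le\frac1{10}+\frac14<\frac25$.

Flipping one sign of $\mu$ changes each Bernoulli mean by $\Delta/(2n)$. Suppose $K\le n^2/(20\Delta^2)$. Then the divergence between the two laws of the data is at most $1/15$, and Pinsker's inequality bounds their total variation distance by $1/5$. Each sign is thus wrong with probability at least $2/5$, a contradiction. Hence $K>n^2/(20\Delta^2)$.

*Confidence.* Take $\mathcal A=\{\mathbf e_1,\dots,\mathbf e_n\}$. Let $E_i$ be the event that the returned policy starts with $\mathbf e_i$ with probability at least $4/5$. These events are disjoint. Under $\mu=\Delta\mathbf e_i$, success implies $E_i$.

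Under $\mu=0$, at least $n-1$ of the events have probability at most $1/2$. For one of these indices $i$, the expected number of episodes starting with $\mathbf e_i$ is at most $K/(n-1)$. Compare $\mu=0$ with $\mu=\Delta\mathbf e_i$. The chain rule and data processing for the event $E_i$ give

$$\frac K{n-1}\cdot\frac{\Delta^2}3\ge\frac12\log\frac1{4\delta}.$$

Together, the two bounds give $K^*=\Omega((d^2+d\log(1/\delta))\varepsilon^{-2})$. With Appendix C.1, this proves Theorem 5.4. ∎

## D Auxiliary Lemmas

**Lemma D.1.** Let $X_1,\dots,X_n$ be adapted to a filtration, and let $\mathbb E_i$ denote conditional expectation given the past before $X_i$. Each of the following holds with probability at least $1-\exp(-\ell)$.

(i) If $0\le X_i\le R$, then $\sum_iX_i\le2\sum_i\mathbb E_iX_i+R\ell$.

(ii) If $0\le X_i\le1$, then $\sum_i\mathbb E_iX_i\le2\sum_iX_i+2\ell$.

(iii) If $|X_i|\le4$ and $\mathbb E_iX_i=0$, then $\sum_iX_i\le\frac14\sum_i\mathbb E_iX_i^2+4\ell$.

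*Proof.* On $[0,1]$ we have $\exp(x)\le1+2x$ and $\exp(-x)\le1-x/2$. On $[-1,1]$ we have $\exp(x)\le1+x+x^2$. Hence the exponentials of the partial sums of

$$\frac{X_i-2\mathbb E_iX_i}R,\qquad\frac{\mathbb E_iX_i}2-X_i,\qquad\frac{X_i}4-\frac{\mathbb E_iX_i^2}{16}$$

are supermartingales in the respective cases. Apply Markov's inequality. ∎

**Lemma D.2 (Hardy's inequality).** Let $m\ge3$ and $q\in\mathbb R^m$. Every compactly supported Lipschitz function $F$ on $\mathbb R^m$ satisfies

$$\int\frac{F(w)^2}{\|w-q\|^2}\,dw\le\frac4{(m-2)^2}\int\|\nabla F(w)\|^2\,dw.$$

*Proof.* Translate so that $q=0$. The vector field $w/\|w\|^2$ has distributional divergence $(m-2)/\|w\|^2$. Integration by parts gives

$$(m-2)\int\frac{F^2}{\|w\|^2}=-2\int\frac{F\,\langle\nabla F,w\rangle}{\|w\|^2}.$$

Apply the Cauchy–Schwarz inequality to the right side. ∎
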